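# Existence of Weak Efficient Solutions of Set Optimization Problems Can Be Independent of ZFC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the Weierstrass-type theorems of set optimization can be sharpened to a necessary and sufficient condition. We construct a Lipschitz problem in one real variable, defined by computable functions, that has a weakly efficient solution if and only if a nonconstructible real exists. If ZFC is consistent, it therefore cannot decide whether this problem is solvable. The values can be weakly compact convex subsets of a Hilbert space, or bounded convex nonclosed subsets of the plane.

We also consider Lipschitz families of problems on the line, with values in a separable Banach space ordered by a closed solid cone. We assume that the values are cone-closed and uniformly bounded below, and that the Gerstewitz function attains its infimum on them. The sets of solvable parameters are then exactly the $F_\sigma$, the $\mathbf\Sigma^1_2$ or the $\mathbf\Sigma^1_3$ sets, according to the cone. Hence, unless the cone is a half-space, no condition of the form "for every sequence there is a sequence satisfying a Borel relation" characterizes solvability.

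## 1 Introduction

In set optimization, which goes back to Kuroiwa [15], the values of a set-valued objective are compared as whole sets. Existence theorems usually combine semicontinuity with compactness, or with an asymptotic substitute for it; see for example [9, 10, 11]. Fakhar, Hajisharifi and Soltani [8] weakened both requirements. They scalarize by the infimum of a Gerstewitz function over each value, assume that this infimum is attained (assumption $(A)$), and derive a coercive and a noncoercive Weierstrass-type theorem.

The natural goal of this line of work is a condition that is also necessary. For scalar problems, such conditions were developed in [2, 3]. For nondegenerate polynomial multiobjective problems they were recently given in [13]. One may also hope to obtain them for set optimization through a reduction to vector problems, as studied in [7].

The main purpose of this paper is to show that this goal cannot be reached with conditions of the usual form. We exhibit one Lipschitz problem on the real line that is solvable if the continuum hypothesis fails and unsolvable in Gödel's constructible universe. Its values are convex, and it satisfies every hypothesis of the noncoercive theorem of [8] except the asymptotic inequality. More generally, we find the exact descriptive complexity of solvability for Lipschitz problems on the line that are bounded below and satisfy $(A)$, in every separable Banach space with a closed solid ordering cone.

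Using the projective hierarchy to exclude simple characterizations is a classical method; see [14], and [4] for examples at the second level. Independence from ZFC served a similar purpose in learning theory [5]. In optimization, Ahmadi and Zhang [1] proved that testing attainment for polynomial problems is NP-hard. We know of no earlier result of the present kind for weak efficiency in set optimization.

In Section 3 we express covering relations through the strict lower set less relation. In Section 4 we code projective sets by such relations. Section 5 contains the two main theorems and their consequences. It also gives exact criteria in two cases that escape the obstruction: cone-compact values, and cone-convex maps of finitely many variables.

## 2 Preliminaries and notation

Let $\mathbb N=\{0,1,\dots\}$. We write $[f>0]$ for the set where $f$ is positive, and similarly for other relations. Throughout, $Y$ is a separable real Banach space, $P\ne Y$ is a closed convex cone, and $q\in\operatorname{int}P$. For nonempty $A,B\subseteq Y$,
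$$A<^lB\iff B\subseteq A+\operatorname{int}P .$$
This relation is transitive. A set $A$ is *$P$-closed* if $A+P$ is closed. It is *$P$-compact* if every cover of $A$ by sets $O+P$, with $O$ open, has a finite subcover.

For $F:X\rightrightarrows Y$ with nonempty values, consider
$$\text{(SOP)}\qquad \min F(x)\quad\text{subject to } x\in X .$$
We say that $x$ *dominates* $\bar x$ if $F(x)<^lF(\bar x)$, and we put $\mathrm{Colev}(F,B)=\{x:B\not<^lF(x)\}$.

**Definition 2.1** ([10]). A point $\bar x$ is a *weakly $l$-efficient solution* if it dominates every point that dominates it. It is a *strict* weakly $l$-efficient solution if no other point dominates it.

We use the functions
$$\psi(y)=\sup\{\lambda:y\in\lambda q+P\},\qquad \varphi(y)=-\psi(-y),\qquad \omega=\varphi-\psi .$$
The Gerstewitz function $\psi$ is finite, Lipschitz, superadditive and positively homogeneous. Moreover, $P=[\psi\ge0]$ and $\operatorname{int}P=[\psi>0]$. Thus $\omega$ is a continuous seminorm. Let
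$$H=Y/\ker\omega,\quad\text{normed by }\omega .$$
Then $H=\{0\}$ exactly when $P$ is a half-space. If $P$ is normal, $H$ is isomorphic to $Y/\mathbb Rq$, so it is $\sigma$-compact exactly when $\dim Y<\infty$.

As in [17], a function $\chi:Y\to\mathbb R$ is *topical* if it is increasing with respect to $P$ and $\chi(y+\lambda q)=\chi(y)+\lambda$. Since $y-\psi(y)q$ and $\varphi(y)q-y$ belong to $P$, such a function satisfies
$$\psi(y-y')\le\chi(y)-\chi(y')\le\varphi(y-y').\tag{1}$$
In particular, the difference of two topical functions defines a $1$-Lipschitz function on $H$.

Call a set $A$ *admissible* if $\psi$ attains a minimum $m(A)$ on it. Assumption $(A)$ of [8] says that all values of $F$ are admissible, and the scalarization used there is $\Psi_F(x)=m(F(x))$. For admissible $A$, put
$$\chi_A(y)=\sup_{y'\in A}\psi(y-y').$$
Up to sign, this is the scalarizing function of [11]. It is topical, it depends only on $A+P$, and
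$$A+\operatorname{int}P=[\chi_A>0],\qquad \operatorname{cl}(A+P)=[\chi_A\ge0],\qquad m(A)=\inf(\psi-\chi_A).\tag{2}$$

**Lemma 2.1.** *Let $A$ and $B$ be admissible.*

(i) *If $A<^lB$, then $m(A)<m(B)$.*

(ii) *If $B$ is $P$-closed, then $A<^lB$ if and only if $\chi_A(y)>\chi_B(y)$ for all $y$.*

(iii) *If $A+P=[\chi\ge0]$ with $\chi$ topical, then $\chi_A=\chi$.*

(iv) *$\chi_A\le\chi_B+\delta$ if and only if $A+\lambda q\subseteq B+\operatorname{int}P$ for all $\lambda>\delta$.*

*Proof.* (i) Let $y$ minimize $\psi$ on $B$, and take $y'\in A$ with $\psi(y-y')>0$. Then $m(B)\ge\psi(y')+\psi(y-y')>m(A)$.

(ii) By (2), $A<^lB$ means $[\chi_B\ge0]\subseteq[\chi_A>0]$. Applying this inclusion to $y-\chi_B(y)q$ gives the inequality. The converse is clear.

(iii) A topical function is determined by the set where it is nonnegative.

(iv) The inclusions say that $\chi_B\ge-\delta$ on $A$. This follows from the inequality because $\chi_A\ge0$ on $A$. Conversely, by (1), it gives $\chi_B(y)\ge\psi(y-y')-\delta$ for all $y'\in A$. ∎

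By (i), under assumption $(A)$ both notions in Definition 2.1 mean that no point dominates $\bar x$. We call such a point a *solution*, and we call $F$ *solvable* if it has one.

**Definition 2.2.** A family $F_t:\mathbb R\rightrightarrows Y$, $t\in[0,1]$, is *regular* if, for some $c>0$, all its values are admissible subsets of $-cq+P$ and
$$\sup_Y|\chi_{F_t(x)}-\chi_{F_{t'}(x')}|\le c\,(|t-t'|+|x-x'|).\tag{3}$$
It is *$P$-closed* if its values are $P$-closed, and *Borel* if $\{(t,x,y):y\in F_t(x)\}$ is Borel. Its *solvability set* is $\{t:F_t\text{ is solvable}\}$.

**Remark 2.1.** Condition (3) says that $F_t(x)+P$ is Lipschitz in $(t,x)$ for the Hausdorff distance. By (2), $\Psi_{F_t}$ is then Lipschitz. Hence $F_t$ is $q$-regular-global-inf on every interval [8, Proposition 4.2]. The compactness condition $(K_q^{set})$ is automatic on $\mathbb R$ [8, Example 5.4(i)]. So each member of a regular family satisfies all hypotheses of [8, Theorem 5.2], except possibly the inequality for the asymptotic function.

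We now recall some descriptive set theory. Let $\mathcal C=\{0,1\}^{\mathbb N}$ and $\mathcal N=\mathbb N^{\mathbb N}$. The $\mathbf\Sigma^1_1$ sets are the analytic sets, the $\mathbf\Pi^1_n$ sets are the complements of $\mathbf\Sigma^1_n$ sets, and the $\mathbf\Sigma^1_{n+1}$ sets are the projections of $\mathbf\Pi^1_n$ sets. We use the following facts from [14].

- **(P1)** The classes $\mathbf\Sigma^1_n$ and $\mathbf\Pi^1_n$ are closed under countable unions and intersections, and both are contained in $\mathbf\Pi^1_{n+1}$. Some $\mathbf\Sigma^1_n$ subset of $[0,1]$ is not $\mathbf\Pi^1_n$ (Section 37).
- **(P2)** Every $\mathbf\Sigma^1_2$ subset of $[0,1]$ has the form
$$T=\{t:\ \exists z\in\mathcal C\ \ \forall w\in\mathcal C\ \ \exists v\in V\ \ (t,z,w,v)\in D\}\tag{4}$$
with $V=\mathbb N$ and $D$ closed. Every $\mathbf\Sigma^1_3$ subset has this form with $V=\mathcal N$. Indeed, an analytic set is both the projection of a $G_\delta$ set along $\mathcal C$ and the projection of a closed set along $\mathcal N$ (Section 14).
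- **(P3)** (Hurewicz) A metrizable continuous image of a Polish space is either $\sigma$-compact or contains a closed copy of $\mathcal N$ (Theorem 21.18, applied in a metrizable compactification).
- **(P4)** (Arsenin–Kunugui) A Borel subset of a product of two Polish spaces with $\sigma$-compact vertical sections has a Borel projection to the first factor (Theorem 18.18).

## 3 Covering Relations and the Lower Set Less Relation

Let $V=\mathbb N$ or $V=\mathcal N$. The *basic sets* of $\mathbb N$ are the singletons. Those of $\mathcal N$ are the sets $[s]$ of all extensions of a nonempty finite sequence $s$.

Let $Q_V$ be the set of families $a=(a_U)$ in $[0,1]$, indexed by the basic sets, with the coordinatewise order and the supremum distance. Write
$$a\vartriangleright b\iff\text{the basic sets $U$ with $a_U>b_U$ cover }V .$$
Fix a recursive enumeration of the basic sets, give the $j$th one the weight $\mu_U=2^{-j}$ for $j\ge1$, and put $\bar a=\sum_U\mu_Ua_U\in[0,1]$. If $a\ge b$ and $a\vartriangleright b$, then $\bar a>\bar b$.

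**Definition 3.1.** A *representation of $V$* in $(Y,P)$ assigns to each $a\in Q_V$ an admissible set $R(a)\subseteq-cq+P$, with $c$ fixed, so that:

- **(R1)** $|\chi_{R(a)}-\chi_{R(b)}|\le c\|a-b\|_\infty$;
- **(R2)** if $a\ge b$ and $a\vartriangleright b$, then $R(a)<^lR(b)$;
- **(R3)** if $R(a)<^lR(b)$, then $a\vartriangleright b$.

We start with $Y=\mathbb R^2$, $P=\mathbb R^2_+$ and $q=(1,1)$, where $\psi(u,r)=\min\{u,r\}$.

**Lemma 3.1.** *The space $\mathbb N$ has a representation in $(\mathbb R^2,\mathbb R^2_+)$ by closed convex sets.*

*Proof.* For $k\in\mathbb N$ put $\ell_k(a,u)=2^{1-k}-4^{-k}u-2^{-k-2}a_k$, and let
$$R(a)=\{(u,r):u\ge-\bar a,\ \ r\ge\ell_k(a,u)\text{ for all }k\}.$$
Then $R(a)+P=R(a)$. Every point of $R(a)$ has $r>0$, because $\ell_k(a,u)>0$ for large $k$. So $\psi$ attains its minimum $-\bar a$ at $(-\bar a,3)$. The inclusion $R(a)+\|a-b\|_\infty q\subseteq R(b)$ gives (R1).

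Here $a\vartriangleright b$ means that $a_k>b_k$ for all $k$. In that case a point $(u,r)\in R(b)$ satisfies each inequality defining $R(a)$ strictly. Since $r>0$ and $\ell_k(a,\cdot)\to0$ locally uniformly, the point is interior to $R(a)$. This proves (R2).

For $j\ne k$ we have
$$\ell_j(b,2^k)\le2^{-k}\bigl(1-(1-2^{k-j})^2\bigr)\le\tfrac34\,2^{-k}\le\ell_k(b,2^k).$$
Hence $(2^k,\ell_k(b,2^k))\in R(b)$. If this point is interior to $R(a)$, then $a_k>b_k$. This proves (R3). ∎

**Lemma 3.2.** *The space $\mathcal N$ has a representation in $(\mathbb R^2,\mathbb R^2_+)$ by bounded convex sets, with $\{(a,y):y\in R(a)\}$ Borel for the product topology.*

*Proof.* Identify $\mathcal N$ with $(0,1)\setminus\mathbb Q$ by continued fractions. Each basic set $U$ then consists of the irrationals in an interval $(\alpha_U,\beta_U)$ with rational endpoints. Put
$$h_U(u)=\bigl(\max\{0,(u-\alpha_U)(\beta_U-u)\}\bigr)^3,\qquad g_a(u)=(u-2)^2-\sum_U\mu_Ua_Uh_U(u).$$
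Each $h_U$ is $C^2$, with $0\le h_U\le1/64$, $|h_U'|\le3/16$ and $|h_U''|\le3/2$. So on $[-1,1]$ the function $g_a$ is strictly convex and decreasing, and $0<g_a\le9$. Define
$$R(a)=\{(u,r):-\bar a\le u\le1,\ g_a(u)<r\le10\}\ \cup\ \{(u,g_a(u)):u\in(0,1)\setminus\mathbb Q\}.$$
The graph of $R$ is Borel, and strict convexity of $g_a$ makes $R(a)$ convex. The function $\psi$ attains its minimum $-\bar a$ at $(-\bar a,10)$. Moreover,
$$R(a)+\operatorname{int}P=\{(u,r):u>-\bar a,\ r>g_a(\min\{u,1\})\}.\tag{5}$$
Together with Lemma 2.1(iv), this gives (R1).

If $a\ge b$ and $a\vartriangleright b$, then $\bar a>\bar b$ and $g_a\le g_b$, with strict inequality on $(0,1)\setminus\mathbb Q$. So (5) gives (R2).

If $R(a)<^lR(b)$ and $u\in(0,1)\setminus\mathbb Q$, then $g_a(u)<g_b(u)$ by (5). Hence $(a_U-b_U)h_U(u)>0$ for some $U$. This proves (R3). ∎

Both constructions transfer to every cone other than a half-space.

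**Lemma 3.3.** *Let $H\ne\{0\}$. Then $\mathbb N$ has a representation in $(Y,P)$ by $P$-closed convex sets, and $\mathcal N$ has one with Borel graph by bounded convex sets.*

*Proof.* Choose $p$ with $\psi(p)=0$ and $\varphi(p)=1$, and put $J(u,r)=rq+(u-r)p$. Then
$$J(1,1)=q,\qquad\psi(J(u,r))=\min\{u,r\},\qquad\varphi(J(u,r))=\max\{u,r\}.$$
Thus $J$ is a linear embedding that preserves admissibility, and $JA<^lJB$ if and only if $A<^lB$. By Lemma 2.1(iv), $a\mapsto JR(a)$ is a representation for both of the preceding maps $R$.

It remains to check $P$-closedness for the first one. Suppose that $Jy_n+p_n\to y$ with $y_n\in R(a)$ and $p_n\in P$. Both coordinates of $y_n$ lie between $-1$ and $\varphi(Jy_n+p_n)$. So a subsequence converges to some $y_\infty\in R(a)$, and $y-Jy_\infty\in P$. ∎

When $H$ is large, $\mathcal N$ can be represented by closed sets.

**Lemma 3.4.** *If $H$ is not $\sigma$-compact, then $\mathcal N$ has a representation in $(Y,P)$ by closed sets with $R(a)+P=R(a)$.*

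*Proof.* The closed unit ball of $H$ is not $\sigma$-compact, and it is a continuous image of a closed subset of $Y$. By (P3), we may regard $V=\mathcal N$ as a closed subset of this ball.

For each basic set $U$, write the open set $O_U=H\setminus(V\setminus U)$ as a countable union of open balls of radius at most $1$. List all these balls in one sequence. Let the $i$th ball have radius $\rho_i$ and center represented by $y_i\in Y$, and let it come from the basic set $U(i)$. Put
$$\theta_i(y)=\min\{\varphi(y-y_i),\ \psi(y-y_i)+\rho_i\},\qquad h_i(y)=\max\{0,\ \rho_i-\omega(y-y_i)\}.$$
Then $\theta_i+h_i=\psi(\cdot-y_i)+\rho_i$. Hence, for $\lambda\in[0,1]$, the function $\theta_i+\lambda h_i$ is a convex combination of two topical functions. It differs from $\psi$ by at most a constant $M_i$.

Choose $c_i>0$ with $\sum c_i=1$ and $M=\sum c_iM_i<\infty$. Then
$$\gamma_a=\sum_ic_i\,(\theta_i+a_{U(i)}h_i)$$
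is topical, $|\gamma_a-\psi|\le M$, and
$$\gamma_a-\gamma_b=\sum_ic_i\,(a_{U(i)}-b_{U(i)})\,h_i.\tag{6}$$
Choose $y_*$ with $\psi(y_*)=-M$ and $\varphi(y_*)=M+2$, and set
$$R(a)=[\gamma_a\ge0]\ \cup\ (y_*-\bar aq+P).$$
Since $\psi\ge-M$ on the first set, $\psi$ attains its minimum on $R(a)$ at $y_*-\bar aq$. By Lemma 2.1(iii),
$$\chi_{R(a)}=\max\{\gamma_a,\ \psi(\cdot-y_*)+\bar a\},$$
and (R1) follows from (6).

Let $a\ge b$ and $a\vartriangleright b$. The sets $O_U$ with $a_U>b_U$ cover $H$, so $\gamma_a>\gamma_b$ everywhere by (6). Also $\bar a>\bar b$. Lemma 2.1(ii) now gives (R2).

If $\omega(y)\le1$, then
$$\psi(y-y_*)+\bar a\le\varphi(y)-\varphi(y_*)+1\le\psi(y)-M\le\gamma_a(y),$$
so $\chi_{R(a)}(y)=\gamma_a(y)$. Suppose that $R(a)<^lR(b)$, and let $y$ represent a point $v\in V$. Then $\gamma_a(y)>\gamma_b(y)$. By (6), some $i$ has $h_i(y)>0$ and $a_{U(i)}>b_{U(i)}$. Thus $v\in O_{U(i)}\cap V=U(i)$, which proves (R3). ∎

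For the Lorentz cone there is an explicit construction with convex sets.

**Lemma 3.5.** *Let $Y=\mathbb R\times\ell^2$, $P=\{(r,u):r\ge\|u\|\}$ and $q=(1,0)$. Then $\mathcal N$ has a representation by weakly compact, convex, $P$-closed sets.*

*Proof.* Index the unit vectors $e_s$ of $\ell^2$ by the nonempty finite sequences $s$. For a finite or infinite sequence $s$, put $u_s=\sum_{1\le j\le|s|}4^{-j}e_{s|j}$. For finite $s$, let $B_s$ be the open ball with center $u_s$ and radius $4^{-|s|}/2$.

These balls lie in the unit ball, and $B_{s'}\subseteq B_s$ when $s'$ extends $s$. Distinct sequences of length $j$ have centers at least $\sqrt2\,4^{-j}$ apart. So the balls of each level are uniformly separated.

Take a piecewise polynomial $C^2$ function $\eta:\mathbb R\to[0,1]$, with rational data, such that $\eta=1$ on $(-\infty,1/9]$ and $[\eta>0]=(-\infty,1/4)$. Put $h_s(u)=\eta(16^{|s|}\|u-u_s\|^2)$, so that $[h_s>0]=B_s$. If $v\in\mathcal N$ extends $s$, then $\|u_v-u_s\|^2=16^{-|s|}/15$, and hence $h_s(u_v)=1$. Define
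$$k_a=\sum_{j\ge1}32^{-j}\Bigl(\bar a\Bigl(1-\sum_{|s|=j}h_s\Bigr)+\sum_{|s|=j}a_{[s]}h_s\Bigr).\tag{7}$$
The first two derivatives of $h_s$ are $O(16^{|s|})$. So $k_a$ is $C^2$, and its first two derivatives are bounded independently of $a$. Also $0\le k_a\le1/31$, and $k_a(u)=\bar a/31$ for $\|u\|\ge1$.

Let $\kappa(u)=1+\|u\|^2/4$ for $\|u\|\le2$, and $\kappa(u)=\|u\|$ otherwise. This function is convex and $1$-Lipschitz. On the unit ball its Hessian is $\frac12I$ and its gradient has norm at most $\frac12$. Therefore, for a small rational $\varepsilon\in(0,1)$, all the functions $g_a=\kappa-\varepsilon k_a$ are convex and $1$-Lipschitz. Put
$$R(a)=\{(r,u):\|u\|\le2,\ g_a(u)\le r\le3\}.$$
This set is closed, bounded and convex.

For $\|u\|\le2$ we have $g_a(u)-\|u\|=(1-\|u\|/2)^2-\varepsilon k_a(u)$, which is positive when $\|u\|\le1$. So $\psi(r,u)=r-\|u\|$ attains its minimum $-\varepsilon\bar a/31$ on $R(a)$, at points with $\|u\|=2$.

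Since $g_a$ is $1$-Lipschitz and has radial slope $1$ for $\|u\|\ge2$, the set $R(a)+P$ equals $\{(r,u):r\ge g_a(u)\}$. Thus $\chi_{R(a)}(r,u)=r-g_a(u)$. This gives (R1), and shows that $R(a)<^lR(b)$ if and only if $k_a>k_b$ everywhere.

Let $a\ge b$ and $a\vartriangleright b$. Every term of $k_a-k_b$ arising from (7) is nonnegative. If $u$ lies in no ball of some level, the term containing $\bar a-\bar b$ at that level is positive. Otherwise there is $v\in\mathcal N$ with $u\in B_{v|j}$ for all $j$, and $a_{[v|j]}>b_{[v|j]}$ for some $j$. This proves (R2).

Finally, $k_a(u_v)=\sum_j32^{-j}a_{[v|j]}$ for every $v\in\mathcal N$, which gives (R3). ∎

## 4 A Coding of Projective Sets by Lipschitz Maps

To obtain an unsolvable problem we must arrange that every point is dominated, including any auxiliary point introduced in order to dominate another one. We achieve this by letting a real number carry a candidate $z$ for (4) together with a finite list of attempts to refute it. Appending a successful attempt always gives a strict improvement. A list of failed attempts never gives a strict improvement over the empty list.

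**Proposition 4.1.** *Let $V=\mathbb N$ or $V=\mathcal N$, and let $T$ be given by (4) with $D$ closed. There is a Lipschitz map $a:[0,1]\times\mathbb R\to Q_V$ with the following properties.*

(i) *If $t\notin T$, then for each $x$ there is $x'$ with $a(t,x')\ge a(t,x)$ and $a(t,x')\vartriangleright a(t,x)$.*

(ii) *If $t\in T$, then there is $\bar x$ such that $a(t,x)\vartriangleright a(t,\bar x)$ holds for no $x$.*

*Proof.* Say that $w$ *refutes* $(t,z)$ if $(t,z,w,v)\notin D$ for all $v$. Thus $t\in T$ if and only if some pair $(t,z)$ has no refutation.

*Step 1: a common witness for failed attempts.* There are closed sets $D_i\subseteq[0,1]\times\mathcal C^2\times V$, $i\ge1$, such that:

- **(D1)** if $w$ refutes $(t,z)$, then $(t,z,w,v)\notin D_i$ for all $i$ and $v$;
- **(D2)** if none of $w_1,\dots,w_n$ refutes $(t,z)$, then a single $v$ satisfies $(t,z,w_i,v)\in D_i$ for all $i\le n$.

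For $V=\mathbb N$, put $(t,z,w,v)$ in $D_i$ when $(t,z,w,v')\in D$ for some $v'\le v$. For $V=\mathcal N$, take a recursive homeomorphism $v\mapsto(v^1,v^2,\dots)$ of $\mathcal N$ onto its countable power, and put $(t,z,w,v)$ in $D_i$ when $(t,z,w,v^i)\in D$.

Split $V$ into disjoint basic sets $W_0,W_1,\dots$ and a clopen copy $V'$ of $V$. For $\mathbb N$, take $W_k=\{2k+1\}$ and let $V'$ be the even numbers. For $\mathcal N$, take $W_k=[(k+1)]$ and $V'=[(0)]$. We transport the sets $D_i$ so that their last variable ranges over $V'$, and write
$$([0,1]\times\mathcal C^2\times V')\setminus D_i=\bigcup_{k\in\mathbb N}I_{ik}\times N_{ik}\times U_{ik}.\tag{8}$$
Here $I_{ik}$ is open in $[0,1]$, $N_{ik}\subseteq\mathcal C^2$ is clopen and possibly empty, and $U_{ik}\subseteq V'$ is basic. Choose $1$-Lipschitz functions $\tau_{ik}:[0,1]\to[0,1]$ with $[\tau_{ik}>0]=I_{ik}$.

*Step 2: definition on a closed set.* Let
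$$X_0=\Bigl\{n+\sum_{j\ge1}\xi_j4^{-j}:\ n\in\mathbb N,\ \xi_j\in\{0,1\}\Bigr\}.$$
A recursive partition of the digits identifies the points of $X_0$ with the sequences $(n,z,w_1,w_2,\dots)$, where $z,w_i\in\mathcal C$. Two points that differ in $n$ or in one of the first $m$ digits are at least $4^{-m}/2$ apart.

Put $\sigma_{2l}(z)=z(l)$ and $\sigma_{2l+1}(z)=1-z(l)$. Choose integers $m_k,m_{ik}\ge1$ such that $\sigma_k(z)$ depends only on the first $m_k$ digits of $x$, and $\mathbf 1_{N_{ik}}(z,w_i)$ only on the first $m_{ik}$ digits. For $x=(n,z,w_1,\dots)\in X_0$, define
$$a_{W_k}(t,x)=4^{-m_k}\bigl(\sigma_k(z)+1-2^{-n}\bigr).\tag{9}$$
For every other basic set $U$, define
$$a_U(t,x)=\sum_{i=1}^n\ \sum_{k:\,U_{ik}=U}2^{-i-k-1}\,4^{-m_{ik}}\,\tau_{ik}(t)\,\mathbf 1_{N_{ik}}(z,w_i).\tag{10}$$
All coordinates take values in $[0,1]$. By the separation estimate above, they are $4$-Lipschitz on $[0,1]\times X_0$.

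*Step 3: extension to the line.* Put $a(t,x)=a(t,0)$ for $x<0$. On a bounded component $(x',x'')$ of $\mathbb R\setminus X_0$, give the midpoint the value $\min\{a(t,x'),a(t,x'')\}$, taken coordinatewise, and interpolate affinely on both halves.

The extension is $8$-Lipschitz. For every $x\in\mathbb R$ there is $x^\circ\in X_0$ with $a(t,x)\le a(t,x^\circ)$. It therefore suffices to verify (i) and (ii) for $x\in X_0$.

*Step 4: proof of (i).* Let $t\notin T$ and $x=(n,z,w_1,\dots)$. Choose a refutation $w$ of $(t,z)$, and let
$$x'=(n+1,z,w_1,\dots,w_n,w,w,\dots).$$
By (9) and (10), $a(t,x')\ge a(t,x)$, and every coordinate $a_{W_k}$ increases strictly.

Let $v\in V'$. By (D1) and (8), the point $(t,z,w,v)$ lies in $I_{n+1,k}\times N_{n+1,k}\times U_{n+1,k}$ for some $k$. The corresponding new term in (10) is positive, so the coordinate of $U_{n+1,k}$ increases strictly. Hence $a(t,x')\vartriangleright a(t,x)$.

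*Step 5: proof of (ii).* Let $(t,\bar z)$ have no refutation, and take any $\bar x=(0,\bar z,\dots)\in X_0$. Consider $x=(n,z,w_1,\dots)$.

If $z\ne\bar z$, choose $k$ with $\sigma_k(z)=0$ and $\sigma_k(\bar z)=1$. Then $a_{W_k}(t,x)<a_{W_k}(t,\bar x)$. Every other basic set meeting $W_k$ has a coordinate that vanishes identically. So no point of $W_k$ is covered.

If $z=\bar z$, take $v\in V'$ as in (D2). By (8) and (10), $a_U(t,x)=0$ for every basic set $U$ containing $v$. So $v$ is not covered. ∎

We call a Lipschitz function *computable* if an algorithm approximates its values at rational points to any prescribed accuracy. In $\ell^2$, rational points are understood to be finitely supported.

**Remark 4.1.** Suppose that $D$ does not depend on $t$, and that its complement is the union of a recursive sequence of products of cylinders. Then we may take $\tau_{ik}=1$ and make all the choices above recursively.

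The series (10) has a geometric error bound, and the endpoints of the gaps of $X_0$ have eventually constant digits. So $a_U$ can be approximated, uniformly in $U$, at all rational points of these gaps. The gaps are dense and can be listed recursively, and $a$ is $8$-Lipschitz. Hence the functions $a_U$ are computable, uniformly in $U$.

## 5 The Complexity and the Independence of Solvability of (SOP)

Our first main result identifies the solvability sets for every ordered space $(Y,P)$ as in Section 2.

**Theorem 5.1.** *The solvability sets of $P$-closed regular families are exactly:*

(i) *the $F_\sigma$ subsets of $[0,1]$, if $P$ is a half-space;*

(ii) *the $\mathbf\Sigma^1_2$ subsets of $[0,1]$, if $H\ne\{0\}$ is $\sigma$-compact;*

(iii) *the $\mathbf\Sigma^1_3$ subsets of $[0,1]$, if $H$ is not $\sigma$-compact.*

*Moreover:*

(iv) *if $P$ is not a half-space, the solvability sets of Borel regular families are exactly the $\mathbf\Sigma^1_3$ subsets of $[0,1]$.*

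*Convex values suffice in (ii), and bounded convex values suffice in (iv).*

*Proof.* (i) Here $\psi$ is linear, and the solutions are the minimizers of $\Psi_{F_t}$. The set of pairs $(t,\bar x)$ with $\bar x$ a solution is closed, so its projection is $F_\sigma$.

Conversely, let $T=\bigcup_nT_n$ with each $T_n$ closed. Put $f(t,n)=2^{-n}\min\{1,\operatorname{dist}(t,T_n)\}$ for $n\in\mathbb N$. Interpolate affinely between consecutive integers, and put $f(t,x)=f(t,0)$ for $x<0$. The infimum of $f(t,\cdot)$ is $0$, and it is attained exactly when $t\in T$. Take $F_t(x)=\{f(t,x)q\}$.

We next prove the remaining upper bounds. By (1) and (3), $\chi_{F_t(x)}(y)$ is jointly continuous. By (2), $F_t$ is solvable if and only if
$$\exists\bar x\ \ \forall x\ \ \exists y\quad\bigl(y\in F_t(\bar x)\ \text{ and }\ \chi_{F_t(x)}(y)\le0\bigr).$$
For a Borel family this defines a $\mathbf\Sigma^1_3$ set. A $P$-closed family can be replaced by $F_t(x)+P$, which has a closed graph and the same solutions. This gives the upper bounds in (iii) and (iv).

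In case (ii), write $H=\bigcup_jK_j$ with each $K_j$ compact and nonempty. By Lemma 2.1(ii), $x$ dominates $\bar x$ if and only if
$$\min_{K_j}\bigl(\chi_{F_t(x)}-\chi_{F_t(\bar x)}\bigr)>0\quad\text{for all }j .\tag{11}$$
This is a $G_\delta$ condition on $(t,x,\bar x)$. So the solvability set is $\mathbf\Sigma^1_2$.

For the converses, write the given set $T$ in the form (4), with $V=\mathbb N$ in (ii) and $V=\mathcal N$ in (iii) and (iv). Take a representation $R$ of $V$ from Lemma 3.3 in (ii) and (iv), and from Lemma 3.4 in (iii). With $a$ as in Proposition 4.1, put
$$F_t(x)=R(a(t,x)).\tag{12}$$
By (R1) this family is regular, and it is $P$-closed or Borel as required. If $t\notin T$, every point is dominated, by Proposition 4.1(i) and (R2). If $t\in T$, some point is not dominated, by Proposition 4.1(ii) and (R3). ∎

For a normal cone, cases (i), (ii) and (iii) are $\dim Y=1$, $2\le\dim Y<\infty$ and $\dim Y=\infty$.

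Our second main result concerns a single problem. Recall that a real is *constructible* if it belongs to Gödel's inner model $L$.

**Theorem 5.2.** *In each of the following two forms there is a map $F:\mathbb R\rightrightarrows Y$ for which ZFC proves that (SOP) has a weakly $l$-efficient solution if and only if a nonconstructible real exists.*

(i) *$Y=\mathbb R^2$, $P=\mathbb R^2_+$, and*
$$F(x)=\{(u,r):\alpha(x)\le u\le1,\ g(x,u)<r\le10\}\cup\{(u,g(x,u)):u\in(0,1)\setminus\mathbb Q\}.$$

(ii) *$Y=\mathbb R\times\ell^2$, $P$ is the Lorentz cone, and*
$$F(x)=\{(r,u):\|u\|\le2,\ g(x,u)\le r\le3\}.$$

*The functions $\alpha$ and $g$ are computable and Lipschitz. The map $F$ is Lipschitz for the Hausdorff distance, has bounded range and convex values, and satisfies assumption $(A)$. In (ii) its values are weakly compact and $P$-closed.*

*If ZFC is consistent, it neither proves nor refutes that $F$ is solvable.*

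*Proof.* The set $\mathcal C\cap L$ is defined by a $\Sigma^1_2$ formula without parameters [12, Theorem 25.26]. By the normal form for such formulas, there is a recursive relation $S$ on finite sequences for which ZFC proves
$$z\in L\iff\exists w\in\mathcal C\ \ \forall v\in\mathcal N\ \ \exists j\ \ S(z|j,w|j,v|j).$$
Let $D$ consist of all $(t,z,w,v)$ such that $S(z|j,w|j,v|j)$ fails for every $j$. The set $T$ in (4) is $[0,1]$ if a nonconstructible real exists, and is empty otherwise.

By Remark 4.1, Proposition 4.1 gives a map $a(x)$ that is independent of $t$ and has uniformly computable coordinates. Put $F(x)=R(a(x))$, with $R$ from Lemma 3.2 or Lemma 3.5. The stated equivalence follows as for (12).

The map $F$ has the displayed form, with $\alpha(x)=-\overline{a(x)}$ and $g(x,u)=g_{a(x)}(u)$. These functions are Lipschitz, where $u\in[-1,1]$ in (i). They are computable because the defining series converge geometrically. In (7), $h_s(u)>0$ forces $s$ to lie in the support of $u$, so the inner sums are finite at rational points. The Hausdorff estimate follows from the displayed formulas, and the other properties of $F$ were proved in the two lemmas.

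Finally, $F$ is unsolvable if every set is constructible. It is solvable if the continuum hypothesis fails, because there are at most $\aleph_1$ constructible reals. Both assumptions are consistent relative to ZFC, by the theorems of Gödel and Cohen [12, Chapters 13 and 14]. ∎

**Remark 5.1.** An undecidable arithmetical sentence can be built into a scalar problem, but its truth value cannot be changed by forcing. In Theorem 5.2 the same algorithm describes a problem that is unsolvable in $L$ and becomes solvable when a Cohen real is added.

This cannot happen for Lipschitz problems with admissible $P$-closed values in a finite-dimensional space. By (11), their solvability is a $\Sigma^1_2$ statement about the values of $\chi_{F(x)}(y)$ at rational points, and Shoenfield's absoluteness theorem applies [12, Theorem 25.20]. Thus the nonclosed values in (i) and the infinite dimension in (ii) cannot both be avoided. Both are allowed in [8].

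We now turn to existence criteria. For $P$-compact values, which are admissible by [8, Remark 3.2], a Lindelöf-type argument gives an exact one.

**Proposition 5.1.** *Let $X$ be any nonempty set and let $F:X\rightrightarrows Y$ have $P$-compact values. Then $F$ is solvable if and only if*
$$\bigcap_n\mathrm{Colev}(F,F(x_n))\ne\emptyset\quad\text{for every sequence }(x_n)\text{ in }X .$$

*Proof.* A solution belongs to every such intersection. Conversely, fix a countable dense set $Y_0\subseteq Y$. For each nonempty finite $B\subseteq Y_0$, choose, when possible, a point $x_B$ with $F(x_B)<^lB$. By hypothesis, some $\bar x$ is dominated by none of these countably many points.

Suppose that $x$ dominates $\bar x$. The sets $y+\operatorname{int}P$, with $y\in Y_0\cap(F(x)+\operatorname{int}P)$, cover $F(\bar x)$. A finite subcover gives $B$ with $F(x)<^lB<^lF(\bar x)$. Then $x_B$ is defined and dominates $\bar x$, a contradiction. ∎

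If $P$-compactness is weakened to assumption $(A)$, no criterion of this form survives.

**Corollary 5.1.** *Suppose that $P$ is not a half-space. There is a $P$-closed regular family with convex values for which solvability of $F_t$ is not equivalent to any condition on $t$ of the following kinds, nor to any countable disjunction of such conditions.*

(a) *For every $\xi\in Z_1$ there is $\zeta\in Z_2$ with $(t,\xi,\zeta)\in B$. Here $Z_1$ and $Z_2$ are Polish spaces and $B$ is Borel.*

(b) *The vector problem $\min\{f(t,x):(t,x)\in K\}$ has a weakly efficient solution. Here $x$ ranges over a Polish space, $K$ and $f$ are Borel, and $f$ takes values in a separable Banach space ordered by a closed, solid, proper convex cone. Scalar problems are included.*

(c) *For some $\theta\in\Theta$, the function $\Phi(t,\theta,\cdot):\mathbb R\to\mathbb R$ attains its infimum. Here $\Theta$ is Polish, and $\Phi$ is Borel and lower semicontinuous in its last variable.*

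*Proof.* By (P1), choose a $\mathbf\Sigma^1_2$ set $T$ that is not $\mathbf\Pi^1_2$. Formula (12), with the first representation of Lemma 3.3, gives a family with solvability set $T$. By (P1) again, it suffices to show that each listed condition defines a $\mathbf\Pi^1_2$ set.

For (a) this is the definition. By Proposition 5.1, condition (b) says that for every sequence $(x_n)$ there is a feasible point dominated by no feasible $x_n$. This has the form (a).

In (c), the Borel set of all $(t,\theta,\bar x,x)$ with $\Phi(t,\theta,x)<\Phi(t,\theta,\bar x)$ has $\sigma$-compact sections in $x$. By (P4), being a minimizer is a Borel property of $(t,\theta,\bar x)$. So (c) defines an analytic set. ∎

**Remark 5.2.** In (a), the variables $\xi$ and $\zeta$ may contain countably many sequences, subsequences, directions and constants. This is the form of the recession and compactness conditions in [2, 3, 8]. Any countable collection of sufficient conditions of this form therefore misses a solvable member of the family.

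In cases (iii) and (iv) of Theorem 5.1, the same argument also excludes conditions of the form $\forall\,\exists\,\forall$ with a Borel relation. It does not exclude all conditions that begin by asserting the existence of a point. Examples of these are the definition of a solution and criteria requiring a complete section, as in [6, 16].

**Remark 5.3.** The same obstruction occurs on a compact feasible set when one discontinuity is allowed. For $F$ as in (12) or Theorem 5.2, put $G(x)=F(x/(1-x))$ on $[0,1)$ and $G(1)=F(0)$. The maps $G$ and $F$ have the same collection of values, so one is solvable exactly when the other is. The map $G$ satisfies all hypotheses of the coercive result [8, Proposition 5.2], except possibly the regular-global-inf condition at $x=1$.

Finally, convexity of the values cannot be strengthened to convexity of the map. Recall that $F$ is *$P$-convex* if the graph of $F(\cdot)+P$ is convex.

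**Proposition 5.2.** *Let $K\subseteq\mathbb R^n$ be convex, and let $F:K\rightrightarrows Y$ be $P$-convex and satisfy assumption $(A)$. Put*
$$\Lambda(\bar x)=\{x\in K:\chi_{F(x)}\ge\chi_{F(\bar x)}\}.$$
*Then $\bar x$ is a solution if and only if some $y\in F(\bar x)$ satisfies $\chi_{F(x)}(y)=0$ for all $x\in\Lambda(\bar x)$. In particular, a Borel regular family of $P$-convex maps has an analytic solvability set.*

*Proof.* If $x$ dominates $\bar x$, then $x\in\Lambda(\bar x)$ and $\chi_{F(x)}>0$ on $F(\bar x)$. So the condition is sufficient.

Since $\psi$ is concave and $F$ is $P$-convex, each function $x\mapsto\chi_{F(x)}(y)$ is concave. Thus $\Lambda(\bar x)$ is convex and has a relative interior point $x_0$. For $y\in F(\bar x)$, this function is nonnegative on $\Lambda(\bar x)$. If it is positive somewhere on that set, concavity makes it positive at $x_0$. Hence, if the condition fails, $x_0$ dominates $\bar x$.

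For a regular family, the set of $(t,\bar x,y,x)$ with $x\in\Lambda_t(\bar x)$ and $\chi_{F_t(x)}(y)>0$ is $F_\sigma$. By (P4), the criterion is Borel in $(t,\bar x,y)$. Its projection to $t$ is analytic. ∎

## 6 Conclusions

We have determined the complexity of the existence of weakly $l$-efficient solutions for regular families with values in a separable Banach space. For $P$-closed values it is $F_\sigma$, $\mathbf\Sigma^1_2$ or $\mathbf\Sigma^1_3$, and the normed space $H$ decides which case occurs. Outside the scalar case, neither sequential conditions nor scalar or vector reformulations of the kinds in Corollary 5.1 characterize existence. At the third level, the solvability of a single problem with computable data can depend on the axioms of set theory. Exact criteria of these kinds therefore need more structure than assumption $(A)$ and Lipschitz continuity provide. Cone-compact values and, in finitely many variables, cone-convexity of the map are two such structures.
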